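\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\GP}{\mathrm{GP}}

\begin{document}

\title{Random Networks of Width $d^{q/2+\varepsilon}$ as Gaussian Processes\\ for Efficient Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random two-layer network becomes a Gaussian process (GP) as its width grows, and in the limit GP regression is the optimal way to learn it. At finite width a learner could do much better by finding the hidden units. We study the width at which this stops being possible in polynomial time. The network has random weights, Gaussian inputs in $\R^d$, noisy labels, and an arbitrary polynomial activation of degree $q$. Assuming the tensor PCA conjecture, we prove that at width $L\ge d^{q/2+\varepsilon}$ no polynomial-time learner, proper or improper, improves on the risk of GP regression by more than $o(1)$. This holds along the whole learning curve. For $L\le d^{q-1-\varepsilon}$ the obstacle is computational: an unbounded learner has vanishing risk at sample sizes where GP regression has constant risk. For even $q$ the exponent $q/2$ is sharp. The main step shows that, to efficient algorithms, a network of Poisson width looks as if a constant fraction of its variance came from an independent GP. We also deduce that noisy completion of a random symmetric tensor of order $q$ and rank $d^{q/2+\varepsilon}$ is hard even when $99\%$ of the entries are observed.
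\end{abstract}

\section{Introduction}

Since the work of Neal \cite{neal}, the Gaussian process (GP) has been the standard model of a wide neural network with random weights; see \cite{lee} for deep networks and \cite{ems} for rates of convergence. If the target function is drawn from the limiting process, the optimal learner is kernel regression. In high dimension this learner needs about $d^k$ samples to fit the part of the target that has degree $k$ \cite{gmmm}. A network with $L$ hidden units has only about $Ld$ parameters, so finding the units could save a polynomial factor in samples. This leads to the question of this paper: \emph{how wide must a random network be before no efficient learner can do better than its GP?}

We answer this for two-layer networks with a polynomial activation of degree $q$. Under the tensor PCA conjecture, width $d^{q/2+\varepsilon}$ is enough (Theorem~\ref{thm:main}). Unconditionally, width $d^{\lfloor q/2\rfloor-\varepsilon}$ is not, and learners with unlimited time beat the GP up to width $d^{q-1-\varepsilon}$ (Theorem~\ref{thm:upper}).

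The difficulty is that neither the weights nor the inputs can be chosen to encode a hard problem. Most lower bounds for Gaussian inputs use specially built weights \cite{dkkz,dv21}. Daniely and Vardi \cite{dv20} allow random weights, but use a specially built input distribution. On the algorithmic side, random networks can be learned approximately by polynomial regression \cite{dsv}. For width proportional to $d$, statistical physics predicts regimes where kernel methods are optimal \cite{ckz}, and regimes where a better solution exists but seems hard to reach \cite{barbier}.

The closest earlier result is due to Mondelli and Montanari \cite{mm}. They assume that overcomplete tensor decomposition is hard. They deduce that certain random cubic networks of width $d^{3/2}\ll L\ll d^2$ cannot be learned by algorithms that must return a network of the same form and of limited width, and they give extensions to higher degree. Their result needs no label noise, but it does not constrain improper learners such as kernel regression. Ours covers every efficient learner and every polynomial activation, identifies the best achievable risk, and assumes only that a single spike is hard to detect. Wein \cite{wein} proved that low-degree polynomials fail to decompose random tensors above rank $d^{q/2}$. Gaps between statistical and computational central limit theorems for tensors are studied in \cite{kmw,dk}. Those works concern testing for Gaussianity, whereas we bound prediction error and do not need the network to be indistinguishable from the GP. To our knowledge, no earlier reduction shows that a kernel method has asymptotically optimal risk among efficient learners of a random network when it is far from Bayes optimal.

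The proof has three steps. First, the response of an efficient algorithm to one hidden unit is described by a Taylor polynomial of constant degree, up to an arbitrarily small inverse polynomial error. This is a Gaussian version of an idea of Nagda and Raghavendra \cite{nr} for planted clique, which builds on \cite{hs}. Second, we change the law of the output weights, from the smallest scale to the largest, to turn part of the network into Gaussian noise. This uses Poissonization and moment matching, tools familiar from minimax lower bounds \cite{wy}. Third, with that noise in hand, we prove an approximate Stein identity for efficient functions.

\section{Preliminaries: Random Networks and Tensor PCA}

\subsection{Gaussian Process Regression}

Let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. Fix $q\ge1$ and an activation $\phi=\sum_{j=0}^q c_jh_j$ with $c_q\neq0$ and $\sum_jc_j^2=1$. The target is
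\begin{equation}\label{eq:net}
f(x)=\frac1{\sqrt L}\sum_{\ell=1}^L a_\ell\,\phi(\ip{u_\ell}{x}),
\qquad a_\ell\sim\cN(0,1),\quad u_\ell\sim\mathrm{Unif}(S^{d-1}).
\end{equation}
A learner receives $M$ pairs $(x_i,y_i)$, where $x_i\sim\cN(0,I_d)$ and $y_i=f(x_i)+\sigma\xi_i$ with $\xi_i\sim\cN(0,1)$. All weights, inputs and noises are independent. The learner returns any function $\hat f$, and its risk is
\[
R(\hat f)=\E\,(\hat f(x)-f(x))^2,
\]
averaged over the target, the data and a fresh $x\sim\cN(0,I_d)$. Throughout, $d\to\infty$, $\sigma=O(1)$, and $L$ and $M$ are bounded by a fixed polynomial in $d$. The letter $C$ denotes constants independent of $d$, and $W$ denotes a standard Gaussian vector or tensor.

For every $L$, the covariance function of $f$ is $K(x,x')=\E_u\phi(\ip ux)\phi(\ip u{x'})$. Writing $X=(x_i)_{i\le M}$, GP regression returns
\[
\hat f_{\GP}(x)=K(x,X)\big(K(X,X)+\sigma^2I\big)^{-1}y .
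\]
This is the best predictor that is linear in $y$. Its risk $R_{\GP}$ depends only on second moments, so it does not depend on $L$.

We use spherical harmonics as coordinates. Let $\cH_k$ be the space of symmetric traceless tensors of order $k$ over $\R^d$, and let $P_k$ be the orthogonal projection onto it. Its dimension satisfies $N_k\le d^k$ and $N_k\sim d^k/k!$. For a unit vector $u$, the number $\|P_ku^{\otimes k}\|^2=\prod_{i=0}^{k-1}\frac{d-2+i}{d-2+2i}$ tends to $1$. Put
\[
\cH=\bigoplus_{k=0}^q\cH_k,\qquad
Y_k(u)=\frac{P_ku^{\otimes k}}{\|P_ku^{\otimes k}\|},\qquad
w(u)=\big(\sqrt{N_k}\,Y_k(u)\big)_{k=0}^q .
\]
The coordinates of $w$ are an orthonormal basis of the polynomials of degree at most $q$ on the sphere. In particular $\E\,ww^\top=I$. The group $O(d)$ acts orthogonally on $\cH$, with $w(Qu)=Qw(u)$, and the $\cH_k$ are inequivalent irreducible representations.

We can therefore write $\phi(\ip ux)=\ip{w(u)}{\Psi(x)}$ for a polynomial map $\Psi$. By Schur's lemma, $\Psi=(\tau_k\psi_k)_k$, where $\tau_k\ge0$ and the coordinates of all the $\psi_k(x)$ are orthonormal in Gaussian $L^2$. (When $\tau_k=0$ we omit $\psi_k$.) Thus
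\begin{equation}\label{eq:theta}
f(x)=\sum_k\tau_k\ip{\theta_k}{\psi_k(x)},\qquad
\theta=\frac1{\sqrt L}\sum_{\ell=1}^La_\ell\,w(u_\ell).
\end{equation}
The numbers $\lambda_k=\tau_k^2N_k$ sum to $1$. They are the harmonic coefficients of the kernel $\sum_jc_j^2\ip u{u'}^j$, each term of which is positive semidefinite. Hence $\lambda_k\ge c_k^2\|P_ku^{\otimes k}\|^2$, which forces $\lambda_k\to c_k^2$.

Given $X$, let $R_k(X)$ be the least mean squared error of a linear estimator of $\tau_k\theta_k$ from $y$. Then $R_{\GP}=\sum_k\E R_k(X)$, and
\begin{equation}\label{eq:stair}
\lambda_k(1-M/N_k)\le R_k(X)\le\lambda_k,\qquad \E R_k(X)\le CN_k/M .
\end{equation}
The lower bound holds because a linear estimator has rank at most $M$. The upper bounds come from the estimators $0$ and $M^{-1}\sum_iy_i\psi_k(x_i)$. The latter has error at most $\E y_1^2\|\psi_k(x_1)\|^2/M\le CN_k/M$, by Cauchy--Schwarz and hypercontractivity.

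\subsection{Tensor PCA and a Single Hidden Unit}

\emph{Efficient} means randomized polynomial time with advice of polynomial size. As usual for reductions between Gaussian problems, we treat real arithmetic and Gaussian sampling as exact. An efficient learner must return a function that can be evaluated efficiently.

\begin{conjecture}[Tensor PCA]\label{conj}
Fix $r\ge3$ and $\varepsilon>0$, and let $u$ be uniform on $S^{d-1}$. No efficient test distinguishes $d^{r/4-\varepsilon}u^{\otimes r}+W$ from $W$ with error probabilities tending to zero along an infinite sequence of dimensions.
\end{conjecture}

The model is from \cite{mr}. Hardness at this threshold follows by reduction from a hypergraph planted clique conjecture \cite{bb}, and also from conjectures on noisy $k$-XOR \cite{bh}. We use only the order $r=2q+1$.

Call a randomized function $A:\cH\to\R$ \emph{admissible with exponent $\kappa$} if it can be evaluated in expected polynomial time, with advice, and $(\E A(z)^2)^{1/2}\le d^\kappa(1+\|z\|)^\kappa$ for all $z$. The exponent bounds the size of $A$, not its running time.

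\begin{theorem}\label{thm:taylor}
Assume Conjecture~\ref{conj}. Fix $\delta>0$, $\kappa$ and an integer $J\ge1$. Let $A$ be admissible with exponent $\kappa$, let $g(z)=\E A(z+W)$, and let $g_J$ be the Taylor polynomial of $g$ at $0$ of degree $J$. Let
\[
z(u)=(s_kY_k(u))_{k=0}^q,\qquad |s_k|\le d^{k/4-\delta}.
\]
Then for all large $d$,
\[
\big|\E_u\,g(z(u))-\E_u\,g_J(z(u))\big|\le d^{\,C-\delta J/2},
\]
where $C$ depends only on $\kappa$ and $q$.
\end{theorem}

\noindent
Note: the bound is uniform over any family of functions and amplitudes with common bounds on time, advice and exponent. Indeed, we may pick a violating member for each $d$ and give it as advice. The same applies to Theorems~\ref{thm:comp} and~\ref{thm:extra}.

\medskip
The proof is in Appendix A. The conjecture is needed because $\|z(u)\|$ may be a large power of $d$, so that the usual remainder estimates say nothing.

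\section{Computational Limits of Wide Networks}

In this section we assume Conjecture~\ref{conj}, fix $0<\varepsilon\le1$, and let $L\ge d^{q/2+\varepsilon}$. Let $\mu$ be the law $\cN(0,1)$ conditioned on $[-\log d,\log d]$, and let $v=1-o(1)$ be its variance. Define a small covariance on $\cH$ by
\[
\Gamma=\bigoplus_{k=0}^q\gamma N_k\,I_{\cH_k},\qquad \gamma=d^{-q-\varepsilon}.
\]
We will see that the label noise is large enough to contain a perturbation of $\theta$ by $\Gamma^{1/2}W$.

\subsection{The Gaussian Component of a Finite Network}

The noise $\Gamma^{1/2}W$ hides a typical unit in degree $q$, but it can be far too weak to hide it in the low degrees. There the unit must be hidden by the other units. The next theorem makes this precise. For a symmetric law $\mu'$ on $\R$, let
\[
\theta[\mu']=\frac1{\sqrt L}\sum_{\ell=1}^{L'}a_\ell\,w(u_\ell),\qquad L'\sim\mathrm{Poisson}(L),\quad a_\ell\sim\mu' .
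\]

\begin{theorem}\label{thm:comp}
For all constants $\kappa$ and $D$ there is a constant $c>0$ with the following property. For each large $d$ there are a number $b\ge c$ and an efficiently samplable symmetric law $\mu'$ on $[-\log d,\log d]$, of variance $v-b$, such that every admissible $A$ with exponent $\kappa$ satisfies, for large $d$,
\[
\Big|\E A\big(\theta[\mu]+\Gamma^{1/2}W\big)-\E A\big(\theta[\mu']+(\Gamma+bI)^{1/2}W\big)\Big|\le d^{-D}.
\]
\end{theorem}

The proof is in Appendix B.1. Units with very small output weights are already hidden by $\Gamma$. By Theorem~\ref{thm:taylor}, an efficient algorithm responds only to the first $J$ moments of their weights. We lower the second moment, keep the others, and return the lost variance as Gaussian noise. The new noise hides units whose weights are twice as large, and we repeat.

\subsection{Prediction from Linear Measurements}

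If $U$ is a standard Gaussian vector, its projection on one subspace says nothing about its projection on an orthogonal subspace. For efficient algorithms, the parameter of a finite network behaves in nearly the same way.

Let $\theta$ be as in \eqref{eq:theta}, with exactly $L$ units and with $a_\ell\sim\mu$. Let $\zeta$ be an independent standard Gaussian vector of polynomial dimension, and put
\begin{equation}\label{eq:U}
V=\theta+\Gamma^{1/2}W,\qquad \Sigma=vI+\Gamma,\qquad U=(\Sigma^{-1/2}V,\ \zeta).
\end{equation}
Then $\E UU^\top=I$, and $\frac12I\preceq\Sigma\preceq2I$ for large $d$.

\begin{theorem}\label{thm:extra}
Let $E_1\perp E_2$ be fixed subspaces of total dimension $n\le L^2$, with orthogonal projections $\Pi_1,\Pi_2$. Let $e$ be an efficient deterministic map from $E_1$ to the unit ball of $E_2$. Then
\[
\E\,\ip{e(\Pi_1U)}{U}^2\le d^{o(1)}\Big(1+\frac{n^2}{L^2}\Big).
\]
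\end{theorem}

The proof is in Appendix B.2. A map that could recover $\Pi_2U$ would achieve $\dim E_2$ on the left. When $\dim E_2$ is comparable to $n$, the bound is smaller than this once $L$ is polynomially larger than $\sqrt n$.

\subsection{Optimality of Gaussian Process Regression}

\subsubsection{Theory}

We can now state the main result, for the original model \eqref{eq:net}.

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. Let $\phi$ be any polynomial activation of degree $q$, let $L\ge d^{q/2+\varepsilon}$, and let $d^{-\varepsilon/2}\le\sigma^2=O(1)$. For every sample size $M\to\infty$ and every efficient learner,
\[
R(\hat f)\ge R_{\GP}-o(1).
\]
\end{theorem}

\noindent
Note: GP regression is itself efficient, so the theorem determines the optimal risk of efficient learners up to $o(1)$. This includes the critical sample sizes $M\asymp d^k$.

\begin{corollary}\label{cor:comp}
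Under the same assumptions, let $T=L^{-1/2}\sum_{\ell\le L}a_\ell u_\ell^{\otimes q}$, and scale its entries $T_{i_1\dots i_q}$, $i_1<\dots<i_q$, to have variance $1$. Reveal a fixed set of these entries with independent $\cN(0,\sigma^2)$ noise, leaving at least a constant fraction hidden. Every efficient algorithm has mean squared error at least $1-o(1)$ per hidden entry.
\end{corollary}

Both statements are proved in Appendix B.3.

\subsubsection{Discussion of the Learning Curve}

By \eqref{eq:stair}, if $d^j\ll M\ll d^{j+1}$ then $R_{\GP}=\sum_{k>j}c_k^2+o(1)$. This is the staircase known for kernel methods \cite{gmmm}. Theorem~\ref{thm:main} shows that no efficient learner descends it faster. This includes a network of any polynomial size trained by gradient descent for polynomially many steps. In particular, vanishing risk requires $M=\Omega(d^q)$ samples, with no logarithmic loss.

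Corollary~\ref{cor:comp} complements the algorithm of Barak and Moitra \cite{bm}. That algorithm completes noisy random tensors of order three from a vanishing fraction of their entries, up to rank $d^{3/2-\varepsilon}$.

\section{Narrower Networks and Unbounded Learners}

Both the width assumption and the restriction to efficient learners are needed in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Fix $q\ge2$ and $0<\varepsilon<1$. The following hold unconditionally.
\begin{enumerate}
\item[(a)] If $L\le d^{\lfloor q/2\rfloor-\varepsilon}$ and $M\ge d^{q-\varepsilon/2}$, some efficient learner has risk $o(1)$.
\item[(b)] If $M\ge Ld^{1+\varepsilon}$, some learner has risk $o(1)$.
\end{enumerate}
\end{theorem}

The proof, by standard unfolding and covering arguments, is in Appendix C. Recall that $R_{\GP}\ge c_q^2-o(1)$ whenever $M=o(d^q)$. Part (a) therefore shows that the exponent $q/2$ is sharp for even $q$.

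As an example, take a quartic activation, $L=d^{2.1}$ and $M=d^{3.5}$. An unbounded learner has risk $o(1)$. Under the conjecture, the best efficient learner has risk $c_4^2+o(1)$. At width $L=d^{1.9}$, an efficient learner reaches risk $o(1)$ from $d^{3.95}$ samples, where GP regression still has risk $c_4^2+o(1)$.

\section{Conclusion}

Under the tensor PCA conjecture, the GP describes the limits of efficient learning for a random network from width $d^{q/2+\varepsilon}$ onward. For $q\ge3$ this is polynomially earlier than it describes the limits of Bayesian learning. The result is conditional, and its proof needs a polynomial activation and some label noise. For odd $q$, our two bounds place the critical width exponent between $(q-1)/2$ and $q/2$. Closing this interval, and treating activations such as ReLU, remain open.

\section*{A. A Single Hidden Unit}

We use four known facts in the appendices.
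\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity} \cite{janson,beckner}. Let $P$ be a real or vector-valued polynomial of degree at most $j$ in a standard Gaussian vector, or in two independent uniform points of $S^{d-1}$. For $p\ge2$, $(\E\|P\|^p)^{1/p}\le C_{j,p}(\E\|P\|^2)^{1/2}$. Consequently, polynomially many copies of $P$ satisfy $\E\max_i\|P_i\|^2\le d^{o(1)}\E\|P\|^2$.
\item[(F2)] \emph{Anti-concentration} \cite{cw}. A nonzero real polynomial $P$ of degree at most $j$ satisfies $\Pr(|P(W)|\le t\|P\|_{L^2})\le Cj\,t^{1/j}$.
\item[(F3)] \emph{Matrix sums} \cite{tropp}. For independent centered random matrices $S_i$ of size polynomial in $d$,
\[
\E\Big\|\sum_iS_i\Big\|_{\op}^2\le C\log^2d\,\Big(\Big\|\sum_i\E S_iS_i^\top\Big\|_{\op}+\Big\|\sum_i\E S_i^\top S_i\Big\|_{\op}+\E\max_i\|S_i\|_{\op}^2\Big).
\]
\item[(F4)] \emph{Mecke's formula} \cite{lp}. If $S$ is the sum of the points of a Poisson process with finite, compactly supported intensity $\nu$, and $G$ has polynomial growth, then $\E\ip{G(S)}S=\int\E\ip{G(S+z)}z\,\nu(dz)$.
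\end{enumerate}

We first show that one spike remains hidden when it is observed in all degrees at once. The proof uses Gaussian cloning \cite{bbh}, partial traces \cite{hsss}, and contraction along a large shared index, as in the order-reducing maps of \cite{bh}.

\begin{lemma}\label{lem:multi}
Assume Conjecture~\ref{conj}, fix $\delta>0$, and let $z(u)=(s_kY_k(u))_k$ with $|s_k|\le d^{k/4-\delta}$. No efficient test distinguishes $z(u)+W$ from $W$ with error probabilities tending to zero along an infinite sequence of dimensions.
\end{lemma}

\begin{proof}
Call $\beta u^{\otimes j}+W$ an observation of order $j$ and amplitude $\beta$. Start from one of order $r=2q+1$ and amplitude $d^{r/4-\delta/3}$. Every operation below sends pure noise exactly to pure noise.

Stack the observation with $2q+1$ fresh noise tensors, and apply an orthogonal matrix whose first column is constant. This gives $2q+2$ observations that are independent given $u$, with the amplitude divided by $\sqrt{2q+2}$. We reserve two for each $k\in\{0,\dots,q\}$.

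Tracing out two indices and dividing by $\sqrt d$ lowers the order by two and divides the amplitude by $\sqrt d$. Each copy can thus be given any odd order $j\le r$, with amplitude $\beta_j=d^{j/4-\delta/3}/\sqrt{2q+2}$. This handles odd $k$.

For even $k$, take copies $T$ of order $2k+1$ and $T'$ of order $k+1$. Contract the last $k+1$ indices of $T$ with $T'/\|T'\|$. Given $u$ and $T'$, the result is an observation of order $k$ with amplitude
\[
\alpha=\beta_{2k+1}\,\ip{u^{\otimes(k+1)}}{T'}/\|T'\|.
\]
Put $m=d^{k+1}$. The inner product is $\beta_{k+1}+O_P(1)$. Also $\|T'\|^2=m+O_P(\sqrt m)$, because $\beta_{k+1}^2\le\sqrt m$. Hence
\[
\alpha=\frac{\beta_{2k+1}\beta_{k+1}}{\sqrt m}+O_P\Big(\frac{\beta_{2k+1}}{\sqrt m}\Big)=\frac{d^{k/4-2\delta/3}}{2q+2}+O_P(d^{-1/4}).
\]
Dropping the error term changes the law of the observation by $o(1)$ in total variation.

Finally, apply $P_k$ to the observation of order $k$. This gives $\alpha_kY_k(u)+W$ in $\cH_k$, with a known $\alpha_k\ge|s_k|$ for large $d$. Multiply by $t=s_k/\alpha_k$ and add fresh Gaussian noise of variance $1-t^2$. A test for the resulting problem would contradict the conjecture.
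\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taylor}]
Let $\bar A(z)=\E A(Qz)$, averaged over the coins of $A$ and a Haar random $Q\in O(d)$. Let $\bar A_J$ be its Hermite expansion truncated at degree $J$. For a multi-index $\alpha$ we have $\E\,\mathrm{He}_\alpha(z+W)=z^\alpha$. So $\E\bar A_J(z+W)$ is the Taylor polynomial of degree $J$ of $\E\bar A(z+W)=\E_Qg(Qz)$. For every fixed $u$ it follows that
\[
\Delta:=\E_{u'}(g-g_J)(z(u'))=\E_W(\bar A-\bar A_J)(z(u)+W).
\]
Choose $C_0=C_0(\kappa,q)$ such that $\bar A(W)$ and $\bar A(z(u)+W)$ have $L^2$ norm at most $d^{C_0}$. Put $\rho=d^{-\delta/2}$ and $\eta=d^{C_0}\rho^{J+1}$. It suffices to show that $|\Delta|\le d^2\eta$ for large $d$. Suppose this fails for infinitely many $d$.

Let $T_\rho B(z)=\E B(\rho z+\sqrt{1-\rho^2}\,W)$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. We use the statistic
\[
S=T_\rho(\bar A-\bar A_J)
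\]
to distinguish $z(u)/\rho+W$ from $W$.

On pure noise, $\|S(W)\|_{L^2}\le\eta$. Hence $|S(W)|\le d\eta/2$ with probability $1-o(1)$.

On the planted input, fix $u$ and put $B=\bar A(z(u)+\cdot)$. Then $T_\rho\bar A(z(u)/\rho+W)=T_\rho B(W)$. The components of $T_\rho B$ above degree $J$ have total norm at most $\eta$. Moreover, $T_\rho\bar A_J$ is a polynomial of degree at most $J$. Therefore
\[
S(z(u)/\rho+W)=P(W)+E(W),\qquad \deg P\le J,\quad \E P(W)=\Delta,\quad\|E\|_{L^2}\le\eta .
\]
Since $\|P\|_{L^2}\ge|\Delta|>d^2\eta$, (F2) gives $\Pr(|P(W)|\le3d\eta)\le CJ(3/d)^{1/J}\to0$. So $|S|\ge2d\eta$ with probability $1-o(1)$.

It remains to compute $S$. The polynomial $T_\rho\bar A_J$ has polynomially many coefficients, which we give as advice. The input has polynomial norm with probability $1-o(1)$. On such inputs, the average of polynomially many calls to $A$ estimates $T_\rho\bar A$ to within $\eta$ with probability $1-o(1)$, by Chebyshev's inequality. By Markov's inequality, we may cap the total running time at a polynomial. Comparing the estimate of $|S|$ with $d\eta$ gives an efficient test with vanishing error. This contradicts Lemma~\ref{lem:multi} with $\delta/2$ in place of $\delta$.
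\end{proof}

\section*{B. Wide Networks}

\subsection*{B.1 Proof of Theorem~\ref{thm:comp}}

\paragraph{Changing one moment.}
Let $J\ge2$ be a constant to be chosen. The Gram matrix of $1,a,\dots,a^J$ on $[\frac12,1]$ is invertible, so there is a polynomial $p$ with
\[
\int_{1/2}^1p(a)a^j\,da=\mathbf 1\{j=2\}\qquad(0\le j\le J).
\]
Let $c=2/(5\max_{[1/2,1]}|p|)$. For $0<t\le1$ define
\[
p_t(a)=\tfrac c2\,p(|a|/t)\,\mathbf 1\{t/2<|a|\le t\}.
\]
Then $|p_t|\le1/5$, and
\begin{equation}\label{eq:mom}
\int p_t(a)a^j\,da=ct^3\,\mathbf 1\{j=2\}\qquad(0\le j\le J).
\end{equation}
The density of $\mu$ exceeds $1/5$ on $[-1,1]$, and the functions $p_t$ at different dyadic scales have disjoint supports. Subtracting any of them from $\mu$, with coefficients in $[0,1]$, therefore leaves a symmetric probability density. It is at most twice the density of $\mu$, so it can be sampled by rejection.

\paragraph{The interpolation.}
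Let $I_0=O(\log d)$ be the least integer with $8^{-I_0}\le\gamma$. Start from $\theta[\mu]+\Gamma^{1/2}W$, and process the scales $t=2^{-I_0},\dots,\frac12,1$ in increasing order. At scale $t$, let a parameter $s$ run from $0$ to $1$. Subtract $sp_t$ from the current weight density, and add $sct^3I$ to the current Gaussian covariance. Call the resulting random vector $V_{t,s}$. At the end we reach $\theta[\mu']+(\Gamma+bI)^{1/2}W$, where $b=c\sum_tt^3\ge c$. By \eqref{eq:mom}, $\mu'$ has variance $v-b$.

Fix $(t,s)$ and put $g(z)=\E A(V_{t,s}+z)$. This function is smooth because the Gaussian part is nondegenerate. The Poisson part has law $e^{-L}\sum_{i\ge0}\nu^{*i}/i!$, where the intensity $\nu$ has mass $L$ and is affine in $s$. Differentiate this series term by term, and use the heat equation for the Gaussian part. Both operations are justified by the polynomial growth of $A$, and they give
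\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial s}\E A(V_{t,s})=-L\int\E_u\,g\Big(\frac{a\,w(u)}{\sqrt L}\Big)p_t(a)\,da+\frac{ct^3}2\operatorname{tr}\nabla^2g(0).
\end{equation}

\paragraph{The units at scale $t$ are hidden.}
Let $v_k$ be the variance per coordinate of the Gaussian part of $V_{t,s}$ on $\cH_k$. Always $v_k\ge\gamma N_k$. At the first scale, $v_k\ge\gamma\ge t^3$. At later scales, $v_k\ge c(t/2)^3$. Hence, for a constant $c'>0$,
\[
v_k\ge c'\max(\gamma N_k,t^3)\ge c'(\gamma N_k)^{1/3}t^2 .
\]
Rescale each block so that the Gaussian part is standard. For $|a|\le t$, the vector $aw(u)/\sqrt L$ becomes $(s_kY_k(u))_k$, where for large $d$
\[
s_k^2=\frac{a^2N_k}{Lv_k}\le\frac{N_k^{2/3}}{c'L\gamma^{1/3}}\le\frac1{c'}\,d^{\,k/2-(q-k)/6-2\varepsilon/3}\le d^{\,k/2-\varepsilon/2}.
\]
So Theorem~\ref{thm:taylor} applies with $\delta=\varepsilon/4$. We apply it to the randomized function that undoes the rescaling, adds a sample of the Poisson part, and calls $A$. Its exponent does not depend on $J$. Indeed $v_k\le2$, the number of units is $\mathrm{Poisson}(L)$, and all weights are at most $\log d$ in absolute value.

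Thus, uniformly in $t$, $s$ and $|a|\le t$, the quantity $\E_ug(aw(u)/\sqrt L)$ is within $d^{C-\varepsilon J/8}$ of its Taylor polynomial in $a$ of degree $J$. Here $C$ does not depend on $J$. Since $\E ww^\top=I$, the coefficient of $a^2$ is $\operatorname{tr}\nabla^2g(0)/(2L)$. By \eqref{eq:mom}, the contribution of this polynomial to \eqref{eq:deriv} cancels the last term exactly. What remains is at most $Ld^{C-\varepsilon J/8}$ in absolute value.

Integrate over $s$ and sum over the $O(\log d)$ scales. For a large enough constant $J$, the total is at most $d^{-D}$.\qed

\subsection*{B.2 Proof of Theorem~\ref{thm:extra}}

Write $Z(U)=\ip{e(\Pi_1U)}U$, and fix an integer $m\ge1$.

\paragraph{Passing to a network with a Gaussian component.}
Regard $Z^{2m}$ as a randomized function of $V$, with $\zeta$ as its coins. It is admissible because $|Z(U)|\le\|U\|$. Apply Theorem~\ref{thm:comp} to it with $D=0$. Define $U'$ as in \eqref{eq:U}, with $V$ replaced by $\theta[\mu']+(\Gamma+bI)^{1/2}W$. A $\mathrm{Poisson}(L)$ variable equals $L$ with probability at least $1/(3\sqrt L)$, and $Z^{2m}\ge0$. Therefore
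\begin{equation}\label{eq:depois}
\E Z(U)^{2m}\le3\sqrt L\,\big(\E Z(U')^{2m}+1\big).
\end{equation}

The vector $U'$ is the sum of two independent parts. The first is a Poisson sum whose intensity $\nu$ is $L$ times the law of $(a\Sigma^{-1/2}w(u)/\sqrt L,\,0)$, with $a\sim\mu'$. The second is Gaussian with some covariance $\Lambda\succeq c_1I$, where $c_1>0$ is a constant. The total covariance is unchanged, so
\begin{equation}\label{eq:cov}
\int zz^\top\nu(dz)+\Lambda=I .
\end{equation}
Write $U'=\sqrt{c_1}\,W+U''$, where now $W$ is standard Gaussian on the whole space and independent of $U''$.

\paragraph{An approximate Stein identity.}
Define the vector field $G(z)=Z(z)^{2m-1}e(\Pi_1z)$ and its average $g(z)=\E G(U'+z)$. By (F4) and Gaussian integration by parts,
\begin{equation}\label{eq:mecke}
\E Z(U')^{2m}=\E\ip{G(U')}{U'}=\int\ip{g(z)}z\,\nu(dz)+\operatorname{tr}\big(\Lambda\nabla g(0)\big).
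\end{equation}

We claim that Theorem~\ref{thm:taylor} applies to $z\mapsto\ip{g(z)}z$ on $\cH$. From one observation of $\sqrt{2/c_1}\,z$ in standard Gaussian noise, cloning and rescaling give two independent vectors $z_1,z_2\sim\cN(z,c_1I_{\cH})$. Add to $z_1$ a fresh copy of $U''$ and fresh $\cN(0,c_1I)$ noise in the coordinates of $\zeta$. Apply $G$, and take the inner product with $z_2$. This procedure is admissible, and its mean is $\ip{g(z)}z$. For $z$ in the support of $\nu$, the squared amplitude in degree $k$ is at most $CN_k\log^2d/L\le d^{k/2-\varepsilon/2}$. This proves the claim, with $\delta=\varepsilon/4$.

Let $g^{(j)}$ be the homogeneous Taylor term of $g$ of degree $j$. For a large enough constant $J$, the integral in \eqref{eq:mecke} is within $1$ of $\sum_{j\le J}\int\ip{g^{(j)}(z)}z\,\nu(dz)$. Terms with even $j$ vanish because $\nu$ is symmetric. By \eqref{eq:cov}, the term $j=1$ and the last term of \eqref{eq:mecke} add up to $\operatorname{div}g(0)$. Hence
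\begin{equation}\label{eq:stein}
\E Z(U')^{2m}\le\operatorname{div}g(0)+\sum_{\substack{3\le j\le J\\ j\text{ odd}}}\int\ip{g^{(j)}(z)}z\,\nu(dz)+1 .
\end{equation}
Put $t=(\E Z(U')^{2m})^{1/(2m)}$.

\paragraph{The divergence.}
The field $g$ takes values in $E_2$, so its divergence involves only derivatives along $E_2$. For $z\in E_2$ we have $G(U'+z)=(Z(U')+\ip ez)^{2m-1}e$, where $e=e(\Pi_1U')$. Thus
\[
\operatorname{div}g(0)=(2m-1)\,\E\big[Z(U')^{2m-2}\|e\|^2\big]\le(2m-1)\,t^{2m-2}.
\]
No smoothness of the map $e$ is used.

\paragraph{The higher terms.}
Let $\Pi=\Pi_1+\Pi_2$, so that $g(z)=g(\Pi z)$. Expand
\[
\exp\big(\ip zW-\|z\|^2/2\big)=\sum_{j\ge0}\ell_j(z;W),
\]
where $\ell_j$ is homogeneous of degree $j$ in $z$. Each $\ell_j$ is a polynomial of degree $j$ in $W$, and $\E\,\ell_j(z;W)\ell_j(z';W)=\ip z{z'}^j/j!$. The Gaussian change of measure gives $g^{(j)}(z)=c_1^{-j/2}\,\E[G(U')\ell_j(\Pi z;W)]$. Since $G$ takes values in the range of $\Pi$,
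\[
\int\ip{g^{(j)}(z)}z\,\nu(dz)=\E\ip{G(U')}{p_j(W)},\qquad
p_j(W)=c_1^{-j/2}\int\Pi z\;\ell_j(\Pi z;W)\,\nu(dz).
\]

Let $B(u,u')=\ip{\Sigma^{-1/2}w(u)}{\Pi\,\Sigma^{-1/2}w(u')}$, where vectors of $\cH$ are padded with zeros. Since $\E ww^\top=I$ and $\Sigma\succeq I/2$, we have $\E B^2\le4\|\Pi\|_F^2=4n$. The function $B$ is a polynomial of degree at most $2q$. So (F1) gives
\[
\E\|p_j(W)\|^2=\frac{c_1^{-j}}{j!}\iint\ip z{\Pi z'}^{j+1}\nu(dz)\nu(dz')
\le CL^2\Big(\frac{\log^2d}L\Big)^{j+1}n^{(j+1)/2}
\le d^{o(1)}\,n\Big(\frac{\sqrt n}L\Big)^{j-1}.
\]
For $j\ge3$ and $n\le L^2$, this is at most $d^{o(1)}n^2/L^2$. By H\"older's inequality and (F1), each summand in \eqref{eq:stein} is at most
\[
t^{2m-1}\big(\E\|p_j(W)\|^{2m}\big)^{1/(2m)}\le t^{2m-1}d^{o(1)}\,n/L .
\]

\paragraph{Combining the bounds.}
Inequality \eqref{eq:stein} now reads
\[
t^{2m}\le(2m-1)t^{2m-2}+d^{o(1)}(n/L)\,t^{2m-1}+1 .
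\]
If $t\ge1$, divide by $t^{2m-1}$. In all cases, $t\le2m+d^{o(1)}n/L$. By \eqref{eq:depois} and Jensen's inequality,
\[
\E Z(U)^2\le L^{1/(2m)}d^{o(1)}\big(1+n^2/L^2\big).
\]
Since $L$ is polynomial in $d$ and $m$ is an arbitrary constant, the theorem follows.\qed

\subsection*{B.3 Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:comp}}

\paragraph{Reduction to coefficients.}
Clip $\hat f$ to $[-d,d]$. Clipping is $1$-Lipschitz and $\E f(x)^4=O(1)$, so this raises $R(\hat f)^{1/2}$ by at most $o(1)$. Using polynomially many fresh Gaussian points, estimate the coefficients of the clipped function along all the $\psi_k$, with total mean squared error $o(1)$. By Bessel's inequality, we obtain efficient estimators $F_k=F_k(X,y)$ with
\[
\Big(\sum_k\E\|F_k-\tau_k\theta_k\|^2\Big)^{1/2}\le R(\hat f)^{1/2}+o(1).
\]
Since $R_{\GP}\le1$, it suffices to prove, for each $k$, that
\begin{equation}\label{eq:goal}
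\E\|F_k-\tau_k\theta_k\|^2\ge\E R_k(X)-o(1).
\end{equation}

If $k=0$ or $M>d^{k+\varepsilon/4}$, then $\E R_k(X)=o(1)$ by \eqref{eq:stair}. Passing to a subsequence, we may assume that $k\ge1$ and $M\le d^{k+\varepsilon/4}$. The event $\max_\ell|a_\ell|\le\log d$ has probability $1-o(1)$, and the loss is nonnegative. So we may also assume that $a_\ell\sim\mu$.

\paragraph{Moving label noise into the parameter.}
Let $\boldsymbol\Psi$ be the matrix with rows $\Psi(x_i)^\top$, so that $y=\boldsymbol\Psi\theta+\sigma\xi$. Then $\boldsymbol\Psi\Gamma\boldsymbol\Psi^\top=\gamma\Phi\Phi^\top$, where $\Phi$ has independent rows $(\sqrt{\lambda_j}\,\psi_j(x_i))_j$. Each row has second moment matrix at most $I$. Multiplying the rows by random signs centers them and does not change $\|\Phi\|_{\op}$. So (F3) and (F1) give
\[
\E\|\Phi\|_{\op}^2\le d^{o(1)}(M+d^q)\le d^{\,q+\varepsilon/4+o(1)}.
\]
Since $\sigma^2/\gamma\ge d^{q+\varepsilon/2}$, we have $\boldsymbol\Psi\Gamma\boldsymbol\Psi^\top\preceq\sigma^2I$ with probability $1-o(1)$.

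Fix such an $X$, and fix the coins of $F_k$. The estimates below are uniform in these choices, by the note after Theorem~\ref{thm:taylor}. With $V$ and $U$ as in \eqref{eq:U} and $\zeta\in\R^M$, the pair $(\theta,y)$ has its correct law if we set
\[
y=\boldsymbol\Psi V+\big(\sigma^2I-\boldsymbol\Psi\Gamma\boldsymbol\Psi^\top\big)^{1/2}\zeta .
\]
Thus $y=AU$ and $\tau_kV_k=BU$ for fixed matrices $A$ and $B$. Moreover,
\begin{equation}\label{eq:small}
\|B\|_{\op}^2\le2/N_k,\qquad \E\|BU-\tau_k\theta_k\|^2=\lambda_k\gamma N_k\le d^{-\varepsilon}.
\end{equation}

\paragraph{The gain over a linear estimator.}
Let $E_1$ be the row space of $A$. Let $E_2$ be the orthogonal complement of $E_1$ in the sum of the row spaces of $A$ and $B$. Their total dimension is $n\le M+N_k\le2d^{k+\varepsilon/4}\le L^2$. The vectors $y$ and $\Pi_1U$ are linear functions of each other, and $BU=B\Pi_1U+B\Pi_2U$.

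Put $H=F_k-B\Pi_1U$. Let $e$ be the unit vector in the direction of $\Pi_2B^\top H$, or $0$ if that vector vanishes. This is an efficient function of $\Pi_1U$, and $|\ip H{B\Pi_2U}|\le\|B\|_{\op}\|H\|\,|\ip eU|$. Expanding the square and minimizing over $\|H\|$ gives
\begin{equation}\label{eq:gain}
\|F_k-BU\|^2=\|H-B\Pi_2U\|^2\ge\|B\Pi_2U\|^2-\|B\|_{\op}^2\ip eU^2 .
\end{equation}
By Theorem~\ref{thm:extra} and \eqref{eq:small}, the last term has expectation at most
\[
d^{-k+o(1)}\big(1+d^{\,2k+\varepsilon/2-q-2\varepsilon}\big)=o(1),
\]
because $1\le k\le q$.

Finally, $B\Pi_1U$ is a linear estimator and $\theta$ has covariance $vI$ with $v\le1$. Hence $\E\|B\Pi_1U-\tau_k\theta_k\|^2\ge vR_k(X)$. By \eqref{eq:small} and the triangle inequality, $\E\|B\Pi_2U\|^2\ge R_k(X)-o(1)$. Insert this in \eqref{eq:gain} and use \eqref{eq:small} once more, to get $\E\|F_k-\tau_k\theta_k\|^2\ge R_k(X)-o(1)$. Averaging over $X$ and the coins, and using $R_k(X)\le1$, proves \eqref{eq:goal} and Theorem~\ref{thm:main}.\qed

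\paragraph{Proof of the corollary.}
The monomials $u_{i_1}\cdots u_{i_q}$ with $i_1<\dots<i_q$ are harmonic and pairwise orthogonal on the sphere. So the scaled entries of $T$ are coordinates of $\theta_q$ in a suitable orthonormal basis. As above, we may assume $a_\ell\sim\mu$ and fix the coins of the algorithm.

Let $\Omega$ be the revealed set and $\Omega'$ the hidden set. Since $\gamma N_q\le\sigma^2$, the data can be written as $y=V_\Omega+(\sigma^2-\gamma N_q)^{1/2}\zeta=AU$. Take $BU=|\Omega'|^{-1/2}V_{\Omega'}$, which is within $o(1)$ of $|\Omega'|^{-1/2}\theta_{\Omega'}$ in mean square. Here $B\Pi_1=0$, $\E\|BU\|^2=1+o(1)$, $\|B\|_{\op}^2=O(d^{-q})$ and $n\le d^q$. Inequality \eqref{eq:gain} and Theorem~\ref{thm:extra} bound the error per hidden entry from below by $1-o(1)-d^{o(1)}(d^{-q}+d^q/L^2)=1-o(1)$.\qed

\section*{C. Upper Bounds}

\paragraph{Proof of Theorem~\ref{thm:upper}(a).}
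Let $\mathsf H_j(x)$ be the symmetric Hermite tensor, normalized so that $h_j(\ip ux)=\ip{u^{\otimes j}}{\mathsf H_j(x)}$ for unit $u$. Different degrees are orthogonal, and $\E\ip T{\mathsf H_j(x)}^2\le\|T\|^2$ for every tensor $T$. We have
\[
f=\sum_j\ip{T_j}{\mathsf H_j},\qquad T_j=c_jL^{-1/2}\sum_\ell a_\ell u_\ell^{\otimes j}=\E[y\,\mathsf H_j(x)\mid f].
\]
Let $\hat T_j=M^{-1}\sum_iy_i\mathsf H_j(x_i)$. Condition on $f$ and put $s^2=\|f\|_{L^2}^2+\sigma^2$, which has bounded expectation. By Cauchy--Schwarz and (F1),
\begin{equation}\label{eq:fourth}
\E\,y^2\ip T{\mathsf H_j(x)}^2\le Cs^2\|T\|^2 .
\end{equation}
Hence $\E\|\hat T_j-T_j\|^2\le Cs^2d^j/M=o(s^2)$ for $j<q$.

Let $p=\lfloor q/2\rfloor$, and view tensors of order $q$ as $d^p\times d^{q-p}$ matrices. Summing \eqref{eq:fourth} over rows or over columns shows that $\E y^2\mathsf H_q\mathsf H_q^\top$ and $\E y^2\mathsf H_q^\top\mathsf H_q$ have operator norm at most $Cs^2d^{q-p}$. By (F3) and (F1),
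\[
\E\|\hat T_q-T_q\|_{\op}^2\le s^2d^{o(1)}\big(d^{q-p}/M+d^q/M^2\big).
\]
The matrix $T_q$ has rank at most $L$. So the best rank-$L$ approximation $\tilde T_q$ of $\hat T_q$ satisfies $\|\tilde T_q-T_q\|_F^2\le8L\|\hat T_q-T_q\|_{\op}^2$. The expectation of this is at most $s^2d^{o(1)}(d^{-\varepsilon/2}+d^{p-q})$. Thus $\hat f=\sum_{j<q}\ip{\hat T_j}{\mathsf H_j}+\ip{\tilde T_q}{\mathsf H_q}$ has risk $o(1)$.\qed

\paragraph{Proof of Theorem~\ref{thm:upper}(b).}
On the set where all $|a_\ell|\le\log d$, the map from weights to $f\in L^2$ has a polynomial Lipschitz constant. These networks therefore have a $1/d$-net $\mathcal F$ with $\log|\mathcal F|=O(Ld\log d)$. Let $[\cdot]$ denote clipping to $[-B,B]$, where $B=d^{\varepsilon/8}$. Return $\hat f=[g]$, where $g\in\mathcal F$ minimizes $\sum_i([g(x_i)]-[y_i])^2$.

Condition on $f$ and let $\tilde f(x)=\E([y]\mid x)$. The population loss of $[g]$ is $\|[g]-\tilde f\|_{L^2}^2$ plus a constant. Hoeffding's inequality and a union bound give
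\[
\E\|\hat f-\tilde f\|_{L^2}^2\le\min_{g\in\mathcal F}\|[g]-\tilde f\|_{L^2}^2+CB^2\sqrt{\frac{\log|\mathcal F|}M},
\]
and the last term is $o(1)$. Now average over $f$. Since $f(x)$ and $y$ have bounded fourth moments, both $\E\|\tilde f-f\|_{L^2}^2$ and $\E\|[f]-f\|_{L^2}^2$ are $O(B^{-2})$. If all $|a_\ell|\le\log d$, some $g\in\mathcal F$ has $\|[g]-[f]\|_{L^2}\le1/d$. The opposite event has probability $d^{-\omega(1)}$, and on it the minimum is at most $4B^2$. Hence the minimum has expectation $o(1)$, and $R(\hat f)=o(1)$.\qed

\end{document}
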